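# A Lossless LMI Hierarchy and Lyapunov Kernels of Bounded Rank for Coupled Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the exponential stability of $\partial_t z=A\Delta z+B(x)z$ under Dirichlet boundary conditions. The domain $\Omega\subset\mathbb R^m$ is any bounded open set, $A$ is a constant coercive $n\times n$ matrix, and $B$ is measurable and bounded by $\beta$. From grid averages of $B$ and a trial space with a known Poincaré-type constant, we build a linear matrix inequality (LMI). On fine discretizations it implies stability, and it is feasible whenever the stability margin exceeds an explicit second-order error bound. Moreover, every stable system has a Lyapunov function equal to the squared $L^2$-norm plus a quadratic form of rank at most $Cn|\Omega|\beta^{m/2}$. Here $C$ depends only on $m$ and on the norm and coercivity constant of $A$, so the bound does not involve the margin. Examples with even $n$ and large $\beta$ attain its order. Finally, from $M$ linear measurements of $B$ the LMI certifies all margins above $O(M^{-2/m})$. For $A=I$ and large $\beta$, no deterministic test achieves a better order.

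## I. Introduction

Let $\Omega\subset\mathbb R^m$ be a nonempty bounded open set, and consider the coupled parabolic system

$$
\begin{cases}
\partial_t z=A\Delta z+B(x)z & \text{in }\Omega\times(0,\infty)\\
z=0 & \text{on }\partial\Omega\times(0,\infty)\\
z(\cdot,0)=z^0 & \text{in }\Omega,
\end{cases}\tag{1}
$$

with a coercive matrix $A\in\mathbb R^{n\times n}$, a coefficient $B\in L^\infty(\Omega)^{n\times n}$, and $z^0\in L^2(\Omega)^n$. Our aim is to characterize its exponential stability by LMIs and by Lyapunov functions

$$
V(z)=\int_\Omega\|z(x)\|^2dx+\sum_{i=1}^r\Big(\int_\Omega\psi_i(x)^\top z(x)\,dx\Big)^2\tag{2}
$$

whose kernel rank $r$ is as small as possible.

Wakaiki [1] obtained sufficient LMI conditions for (1) by gridding $B$ and using functions $\int_\Omega z^\top P(x)z\,dx$ with constant or piecewise linear $P$. He suggested integral kernels as a way to reduce conservatism. Kernels are used in the semidefinite programming tests of [2]–[4] on intervals and of [5] on boxes. These are sufficient conditions for equations with polynomial coefficients. Lyapunov functions made of finitely many modes and the energy of the tail appear in control [6], where the LMIs are shown to be feasible for sufficiently many modes, and in fluid mechanics [7], [8]. In verified computation, eigenvalues of non-self-adjoint operators are excluded or counted by discretizations with rigorous error bounds [9]–[11].

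In view of these works, one expects a modal test to become exact in the limit. The size of the resulting certificate is a harder question, because the number of modes required by such arguments grows without bound near the stability boundary. Eigenvalue decay estimates for Lyapunov equations [12]–[14] do not remove this dependence: they are relative to the largest eigenvalue of the solution or involve the spectrum of the state matrix. A second difficulty is that a measurable $B$ cannot in general be approximated uniformly on a grid, so the error bounds in [1] need not tend to zero.

We prove the following results, with no regularity assumption on $B$ or $\partial\Omega$.

(i) Given trial spaces with known Poincaré-type constants tending to zero, an explicit hierarchy of LMIs is necessary and sufficient for exponential stability. Its conservatism is of second order in that constant and in the grid width (Theorem 3.4).

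(ii) Every stable system has a Lyapunov function (2) whose rank satisfies a Weyl-type bound independent of the stability margin. On sufficiently fine discretizations, the LMIs have solutions with the same rank bound (Theorem 4.2). This is our main result.

(iii) For even $n$ and large $\|B\|_{L^\infty}$, the order of the rank bound cannot be improved, even if an arbitrary Lipschitz weight $P(x)$ is allowed (Theorem 5.1). In particular, there are stable systems for which the LMIs of [1] fail on every grid. For $A=I$ and a large enough bound on $B$, the rate in (i) is optimal among deterministic tests that use linear measurements of $B$ (Theorem 5.2).

The Galerkin comparison behind (i) is of a known type [9], [10], [15]. To our knowledge, the rank bound, the gridding estimate on arbitrary open sets, and the two lower bounds are new. The rank bound comes from a trace identity. Combining traces with sums of Laplace eigenvalues is an idea familiar from attractor dimension estimates [16]. The lower bounds build on the obstruction to common quadratic Lyapunov functions in [17] and on the adversary method of information-based complexity, which was applied to eigenvalues with smooth potentials in [18].

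Section II introduces the stability margin and two classical tools. Section III derives the LMI, and Section IV proves the rank bound. Section V gives the examples that establish optimality. The gridding estimate is proved in the appendix.

*Notation.* For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and its induced norm. For functions on $\Omega$, $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$-norm and inner product. Spaces are complexified when a spectral parameter $s$ occurs. The symbols $\succ,\succeq$ denote the order of symmetric matrices, $\star$ a block determined by symmetry, and $\otimes$ the Kronecker product. The positive part of a number or a symmetric matrix is $(\cdot)_+$. We write $|\Omega|$ for the measure of $\Omega$ and $\omega_m$ for the volume of the unit ball. The Dirichlet eigenvalues of $-\Delta$ on $\Omega$ are $0<\lambda_1\le\lambda_2\le\cdots$.

## II. Preliminaries

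We work with the same class of systems as [1].

**Assumption 2.1.** The constants $\alpha,\beta>0$ satisfy $\zeta^\top A\zeta\ge\alpha\|\zeta\|^2$ for all $\zeta\in\mathbb R^n$ and $\|B\|_{L^\infty}\le\beta$. We set $\nu:=\|A\|/\alpha\ge1$.

Define
$$
\mathcal A_Bz:=A\Delta z+Bz,\qquad z\in\mathcal D:=\{z\in H^1_0(\Omega)^n:\Delta z\in L^2(\Omega)^n\}.
$$
The operator $-\mathcal A_B$ is associated with a closed sectorial form on $H_0^1(\Omega)^n$, and this space embeds compactly in $L^2(\Omega)^n$. Hence $\mathcal A_B$ has compact resolvent and generates an analytic semigroup, and its adjoint is $A^\top\Delta+B^\top$ on $\mathcal D$; see Ch. 1 of [19]. The orbits of the semigroup are the weak solutions of (1). If $V(z)=(z,\mathcal Pz)$ with $\mathcal P$ bounded and self-adjoint, its derivative along solutions is $\dot V(z):=2(\mathcal A_Bz,\mathcal Pz)$ for real $z\in\mathcal D$.

**Definition 2.2 (Exponential stability and margin).** System (1) is exponentially stable if there are $C,\rho>0$ with $\|z(t)\|\le Ce^{-\rho t}\|z^0\|$ for all $z^0$ and $t\ge0$. Its margin is
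$$
\varepsilon(B):=\min\Big\{\beta,\ \inf\big\{\|(s-\mathcal A_B)z\|:\operatorname{Re}s\ge0,\ z\in\mathcal D,\ \|z\|=1\big\}\Big\}.
$$
For a square matrix $F$, we define $\varepsilon(F)$ by the same formula with $F$ in place of $\mathcal A_B$.

The margin is the complex stability radius [20], capped at $\beta$. *System (1) is exponentially stable if and only if $\varepsilon(B)>0$.* Indeed, stability bounds the resolvent by $C/\rho$ on the closed right half-plane. Conversely, if $\varepsilon(B)>0$, this half-plane contains no eigenvalue. The spectrum is discrete and lies in a sector, so the spectral bound is negative. For analytic semigroups it equals the growth bound; see Sec. IV.3 of [21].

**Lemma 2.3.** Let $\operatorname{Re}s\ge0$, $z\in\mathcal D$, and $f=(s-\mathcal A_B)z$. Then $\alpha\|\Delta z\|\le\beta\|z\|+\|f\|$. If $\|z\|=1$ and $\|f\|\le\beta$, then
$$
\|\Delta z\|\le2\beta/\alpha,\qquad |s|\le4\nu\beta.
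$$

*Proof.* Take the inner product of $sz-A\Delta z=Bz+f$ with $-\Delta z$. Its real part gives $\alpha\|\Delta z\|^2\le\|Bz+f\|\,\|\Delta z\|$. For the last claim, use $|s|\le\|A\|\,\|\Delta z\|+2\beta$. ∎

The same proof applies to the adjoint of $\mathcal A_B$ and to the Galerkin operator of Section III.

**Theorem 2.4 (Strict bounded real lemma [22]).** For a real square matrix $F$, a matrix $W\succeq0$, and $\gamma>0$, the following are equivalent:

(a) $F$ is Hurwitz and $\gamma\sup_{\operatorname{Re}s\ge0}\|W^{1/2}(sI-F)^{-1}\|^2<1$;

(b) $F^\top X+XF+W+\gamma X^2\prec0$ for some $X\succ0$;

(c) $F^\top U+UF+W+\gamma U^2=0$ for some $U\succeq0$ such that $F+\gamma U$ is Hurwitz.

**Theorem 2.5 (Berezin's inequality; see [23]).** For every bounded open set $\Omega$ and every $\Lambda>0$,
$$
\sum_j(\Lambda-\lambda_j)_+\le\frac{2}{m+2}\,\frac{\omega_m|\Omega|}{(2\pi)^m}\,\Lambda^{1+m/2}.
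$$

## III. Stability Analysis by an LMI with a Gridded Coefficient

The Poincaré–Friedrichs constant used in [1] is replaced here by the corresponding constant on the complement of a trial space.

**Assumption 3.1.** The real functions $\phi_1,\dots,\phi_N\in H^1_0(\Omega)$ are orthonormal in $L^2(\Omega)$, with span $S$. The constant $\delta>0$ satisfies $\|w\|\le\delta\|\nabla w\|$ for every $w\in H^1_0(\Omega)$ such that $(\nabla w,\nabla\phi_j)=0$ for all $j$.

On any $\Omega$, one may take the first $N$ Dirichlet eigenfunctions and $\delta=\lambda_{N+1}^{-1/2}$. These are explicit on boxes and balls, and Theorem 2.5 with $\Lambda=2\lambda_{N+1}$ gives $\delta=O(N^{-1/m})$. On a polytope, one may instead take piecewise linear finite elements. Then $\delta$ is the usual projection error constant. It is of the order of the mesh size for shape-regular meshes of convex polytopes, and it can be bounded explicitly on arbitrary polygons [24].

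Next we grid the coefficient. Let $q$ be the quadratic B-spline, that is, the convolution of three copies of the indicator function of $[-\frac12,\frac12]$. For $h>0$ and $k\in\mathbb Z^m$, put
$$
q_k(x):=\prod_{i=1}^mq\Big(\frac{x_i}h-k_i\Big),\qquad \bar B_k:=h^{-m}\int_\Omega Bq_k\,dx,\qquad B_h:=\sum_k\bar B_kq_k .
$$
The grid need not fit the boundary. The functions $q_k$ form a nonnegative partition of unity and have integral $h^m$, so $\|B_h\|_{L^\infty}\le\beta$. We also allow $h=0$, meaning $B_h:=B$.

**Lemma 3.2.** Let $\kappa:=3+9m^36^m$. For all $z,v\in\mathcal D$,
$$
|((B-B_h)z,v)|\le2\kappa\beta h^2\big(\|\Delta z\|\,\|v\|+\|z\|\,\|\Delta v\|\big).
$$

The proof is given in the appendix. Define $L\in\mathbb R^{N\times N}$ and the block matrix $F\in\mathbb R^{nN\times nN}$ by
$$
L_{ij}:=(\nabla\phi_i,\nabla\phi_j),\qquad F_{ij}:=-L_{ij}A+\int_\Omega B_h\phi_i\phi_j\,dx,\tag{3}
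$$
and set
$$
\eta:=\frac{\beta^2}{\alpha}\big(18\nu\delta^2+8\kappa h^2\big).\tag{4}
$$

**Lemma 3.3.** Under Assumptions 2.1 and 3.1, $|\varepsilon(F)-\varepsilon(B)|\le\eta$.

*Proof.* All margins are at most $\beta$. When bounding one margin by another, it therefore suffices to consider residuals of norm at most $\beta$. Throughout, $\operatorname{Re}s\ge0$.

1\. We first compare $B$ with $B_h$. Let $B',B''$ be these two coefficients in either order, and suppose that $\mu:=\varepsilon(B'')>0$. Take $z\in\mathcal D$ with $\|z\|=1$ such that $f:=(s-\mathcal A_{B'})z$ satisfies $\|f\|\le\beta$. Let $v\in\mathcal D$ solve $(s-\mathcal A_{B''})^*v=z$. Then $\|v\|\le1/\mu$, and Lemma 2.3 gives
$$
\|\Delta z\|\le\frac{2\beta}{\alpha},\qquad\|\Delta v\|\le\frac{\beta/\mu+1}{\alpha}\le\frac{2\beta}{\alpha\mu}.
$$
By Lemma 3.2,
$$
1=((s-\mathcal A_{B''})z,v)=(f,v)+((B'-B'')z,v)\le\frac{\|f\|}\mu+\frac{8\kappa\beta^2h^2}{\alpha\mu}.
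$$
Taking the infimum over $s$ and $z$, and using both orders, we obtain
$$
|\varepsilon(B)-\varepsilon(B_h)|\le8\kappa\beta^2h^2/\alpha.\tag{5}
$$

2\. Let $\Pi$ and $R$ be the orthogonal projections onto $S^n$ for the inner products $(\cdot,\cdot)$ and $(\nabla\cdot,\nabla\cdot)$, respectively. Define $\Delta_S$ on $S^n$ by $(\Delta_Su,v)=-(\nabla u,\nabla v)$ for $v\in S^n$. Then $F$ is the matrix of $\mathcal F:=A\Delta_S+\Pi B_h$ in an orthonormal basis. The projection $\Pi$ commutes with $A$, and $\Delta_SRz=\Pi\Delta z$ for $z\in\mathcal D$.

For $w=z-Rz$ we have $\|w\|^2\le\delta^2\|\nabla w\|^2=-\delta^2(\Delta z,w)$. Hence
$$
\|z-Rz\|\le\delta^2\|\Delta z\|.\tag{6}
$$
Put $\theta:=3\beta\delta^2/\alpha$. In view of (5), it remains to prove
$$
|\varepsilon(F)-\varepsilon(B_h)|\le6\nu\beta\theta.\tag{7}
$$
This is trivial for $\theta\ge1$, so let $\theta<1$.

3\. Suppose that $\|z\|=1$ and that $f:=(s-\mathcal A_{B_h})z$ satisfies $\|f\|\le\beta$. Put $u:=Rz$ and $w:=z-u$. Lemma 2.3 and (6) give $\|w\|\le\theta$ and $|s|+\beta\le5\nu\beta$. Since
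$$
(s-\mathcal F)u=\Pi f-\Pi(s-B_h)w,
$$
we get $(1-\theta)\varepsilon(F)\le\|f\|+5\nu\beta\theta$. As $\varepsilon(F)\le\beta$, it follows that $\varepsilon(F)\le\|f\|+6\nu\beta\theta$.

4\. Conversely, suppose that $u\in S^n$ has norm one and that $g:=(s-\mathcal F)u$ satisfies $\|g\|\le\beta$. Lemma 2.3 for $\mathcal F$ gives $\|\Delta_Su\|\le2\beta/\alpha$ and $|s|\le4\nu\beta$. Define $z\in\mathcal D$ by
$$
\Delta z=\Delta_Su-A^{-1}(I-\Pi)B_hu.
$$
Then $\Pi\Delta z=\Delta_Su$, so $Rz=u$. Since $\|A^{-1}\|\le1/\alpha$, we have $\|\Delta z\|\le3\beta/\alpha$, and (6) shows that $w:=z-u$ satisfies $\|w\|\le\theta$. Moreover,
$$
(s-\mathcal A_{B_h})z=g+(s-B_h)w.
$$
As in Step 3, $\varepsilon(B_h)\le\|g\|+6\nu\beta\theta$. Taking infima in Steps 3 and 4 proves (7). ∎

This comparison yields the stability test.

**Theorem 3.4.** Let Assumptions 2.1 and 3.1 hold, and suppose that $\eta<\beta$. Consider the LMI
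$$
X\succ0,\qquad
\begin{bmatrix}-F^\top X-XF-\eta I&\eta X\\ \star&\eta I\end{bmatrix}\succ0.\tag{8}
$$

(i) If (8) is feasible, then (1) is exponentially stable.

(ii) If $\varepsilon(B)>2\eta$, then (8) is feasible.

Consequently, along any sequence of discretizations with $\delta,h\to0$, system (1) is exponentially stable if and only if (8) is eventually feasible.

*Proof.* By a Schur complement, the block inequality in (8) is equivalent to
$$
F^\top X+XF+\eta I+\eta X^2\prec0.\tag{9}
$$
Apply Theorem 2.4 with $W=\eta I$ and $\gamma=\eta$. Since $\eta<\beta$, it shows that (8) is feasible exactly when $\varepsilon(F)>\eta$. Both claims now follow from Lemma 3.3. ∎

**Remark 3.5 (Complexity of the LMI in Theorem 3.4).** Fix $\Omega$, $A$, and $\beta$, and use just enough eigenfunctions to have $\delta\le h\le1$. Then $N=O(h^{-m})$, and (8) has $O(n^2N^2)$ variables. The coefficient $B$ enters only through the entries of the matrices $\bar B_k$, of which there are $M=O(h^{-m})$. The integrals $\int_\Omega q_k\phi_i\phi_j\,dx$ do not depend on $B$. Thus $M$ linear measurements of $B$ suffice to certify every system whose margin exceeds $2\eta=O(M^{-2/m})$. Infeasibility is also informative, since it proves $\varepsilon(B)\le2\eta$.

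## IV. Stability Analysis by Lyapunov Functions with Kernels of Bounded Rank

The dimension $N$ required in Theorem 3.4 grows as the margin shrinks. We now show that the rank of the certificate stays bounded. The main step concerns matrices. The solution $U$ of a Riccati equation may blow up near the stability boundary, but a weighted trace of $U(I+U)^{-1}$ does not.

**Lemma 4.1.** Let $\beta>0$ and $\nu\ge1$. Let $F,Q,W$ be real square matrices with
$$
Q\succeq\beta I,\qquad0\preceq W\preceq3\beta I,\qquad F+F^\top\preceq W-Q,\qquad\|Q^{-1/2}FQ^{-1/2}\|\le\nu.\tag{10}
$$
If $\mu:=\varepsilon(F)>0$, then there exists $K\succeq0$ with
$$
\operatorname{rank}K\le\frac{32\nu}{3\beta}\operatorname{tr}W
$$
such that $P:=I+K$ satisfies
$$
F^\top P+PF+\frac{\mu^2}{216\beta}P^2+\frac14Q\preceq0.\tag{11}
$$

*Proof.* 1. Put $\gamma:=\mu^2/(108\beta)$. The resolvent of $F$ is bounded by $1/\mu$ on the closed right half-plane, and $3\beta\gamma/\mu^2<1$. Theorem 2.4 therefore gives $U\succeq0$ such that $F+\gamma U$ is Hurwitz and
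$$
F^\top U+UF+W+\gamma U^2=0.\tag{12}
$$
We claim that
$$
\gamma U\preceq\tfrac14\beta I\preceq\tfrac14Q.\tag{13}
$$

For a unit vector $\zeta$, let $y(t):=e^{(F+\gamma U)t}\zeta$ and $d:=\gamma Uy$, so that $\dot y=Fy+d$. Write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. By (12),
$$
\frac{d}{dt}\,y^\top Uy=-y^\top Wy+\gamma^{-1}\|d\|^2 .
$$
Integration gives
$$
\zeta^\top U\zeta\le3\beta\|y\|_2^2-\gamma^{-1}\|d\|_2^2.\tag{14}
$$

Let $y_0(t):=e^{(F-2\beta I)t}\zeta$. Since $F+F^\top\preceq2\beta I$, we have $\|y_0\|_2^2\le1/(2\beta)$. The difference $y_1:=y-y_0$ solves $\dot y_1=Fy_1+2\beta y_0+d$ with $y_1(0)=0$. Plancherel's theorem gives $\|y_1\|_2\le(2\beta\|y_0\|_2+\|d\|_2)/\mu$. Using $\mu\le\beta$, we obtain
$$
\|y\|_2^2\le\frac{(3\beta\|y_0\|_2+\|d\|_2)^2}{\mu^2}\le\frac{9\beta+2\|d\|_2^2}{\mu^2}.
$$
Because $6\beta/\mu^2\le\gamma^{-1}$, inequality (14) yields $\zeta^\top U\zeta\le27\beta^2/\mu^2$. This proves (13).

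2\. Put $Y:=U(I+U)^{-1}\succeq0$ and $\tilde Q:=W-F-F^\top\succeq Q$. Equation (12) becomes
$$
F^\top(I+U)+(I+U)F=-\tilde Q-\gamma U^2.\tag{15}
$$
Multiply (15) by $(I+U)^{-1}=I-Y$ and take traces. The left-hand side gives $\operatorname{tr}(F+F^\top)=\operatorname{tr}W-\operatorname{tr}\tilde Q$. The right-hand side gives $-\operatorname{tr}\tilde Q+\operatorname{tr}(Y\tilde Q)-\gamma\operatorname{tr}(YU)$. Hence
$$
\operatorname{tr}\big(Y(\tilde Q-\gamma U)\big)=\operatorname{tr}W.
$$
Since $\tilde Q-\gamma U\succeq\frac34Q$ by (13), we conclude that
$$
\operatorname{tr}(YQ)\le\tfrac43\operatorname{tr}W.\tag{16}
$$
This bound does not contain $\mu$.

3\. We now truncate twice. Split $U=U_1+U_2$ spectrally, where $U_1$ carries the eigenvalues greater than one. With $Y_i:=U_i(I+U_i)^{-1}\succeq0$, we have $Y=Y_1+Y_2$ and
$$
\operatorname{rank}U_1\le2\operatorname{tr}Y_1\le\frac2\beta\operatorname{tr}(Y_1Q),\qquad U_2\preceq2Y_2.
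$$
Next, split $Q^{1/2}U_2Q^{1/2}=Z_1+Z_2$ spectrally, where $Z_1$ carries the eigenvalues greater than $\beta/(4\nu)$. Then
$$
\operatorname{rank}Z_1\le\frac{4\nu}\beta\operatorname{tr}(U_2Q)\le\frac{8\nu}\beta\operatorname{tr}(Y_2Q).
$$
Define
$$
K:=U_1+Q^{-1/2}Z_1Q^{-1/2},\qquad E:=U-K=Q^{-1/2}Z_2Q^{-1/2}.
$$
We have $K\succeq0$ and $\operatorname{rank}K\le(8\nu/\beta)\operatorname{tr}(YQ)$. The rank bound follows from (16).

4\. It remains to check that $E$ may be discarded. By (10),
$$
\|Q^{-1/2}EFQ^{-1/2}\|=\|Q^{-1}Z_2\,Q^{-1/2}FQ^{-1/2}\|\le\frac1\beta\cdot\frac\beta{4\nu}\cdot\nu=\frac14.
$$
Thus $-(F^\top E+EF)\preceq\frac12Q$. Since $P=I+U-E$, equation (15) gives
$$
F^\top P+PF\preceq-\tfrac12Q-\gamma U^2.
$$
Moreover, $0\preceq E\preceq I$, so $P^2\preceq2U^2+2(I-E)^2\preceq2U^2+2I$. As $\gamma\le\beta/4$, this implies $\frac\gamma2P^2\preceq\gamma U^2+\frac14Q$. Adding this to the preceding display proves (11). ∎

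Define
$$
r_*:=\frac{64\,\nu\,n}{m+2}\,\frac{\omega_m|\Omega|}{(2\pi)^m}\Big(\frac{3\beta}{\alpha}\Big)^{m/2}.\tag{17}
$$
This number depends on $\Omega$ only through its dimension and measure, and on $B$ only through the bound $\beta$.

**Theorem 4.2.** Let Assumption 2.1 hold.

(i) System (1) is exponentially stable if and only if there exist an integer $0\le r\le r_*$ and real functions $\psi_1,\dots,\psi_r\in\mathcal D$ such that the function $V$ in (2) satisfies
$$
\dot V(z)\le-\tfrac14\big(\alpha\|\nabla z\|^2+\beta\|z\|^2\big)\qquad\forall z\in\mathcal D.\tag{18}
$$

(ii) If Assumption 3.1 also holds and $\varepsilon(B)\ge34\eta$, then (8) has a solution
$$
X=\frac{5\eta}{\beta}(I+K),\qquad K\succeq0,\qquad\operatorname{rank}K\le r_*.
$$

*Proof.* 1. We verify (10) for the matrix $F$ in (3), with
$$
Q:=(\alpha L+\beta I_N)\otimes I_n,\qquad W:=(3\beta I_N-\alpha L)_+\otimes I_n.
$$
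The first two conditions are immediate, and Assumption 2.1 gives
$$
F+F^\top\preceq(2\beta I_N-2\alpha L)\otimes I_n\preceq W-Q.
$$
If $u,u'\in S^n$ have coordinate vectors $y,y'$, then $y^\top Qy=\alpha\|\nabla u\|^2+\beta\|u\|^2$. By the Cauchy–Schwarz inequality,
$$
|y'^\top Fy|\le\|A\|\,\|\nabla u\|\,\|\nabla u'\|+\beta\|u\|\,\|u'\|\le\nu\|Q^{1/2}y\|\,\|Q^{1/2}y'\|,
$$
which is the last condition in (10).

By the min–max principle, the $j$th smallest eigenvalue of $L$ is at least $\lambda_j$. Theorem 2.5 with $\Lambda=3\beta/\alpha$ therefore gives
$$
\frac{32\nu}{3\beta}\operatorname{tr}W\le\frac{32\nu n\alpha}{3\beta}\sum_j(\Lambda-\lambda_j)_+\le r_*.
$$
Hence, whenever $\mu=\varepsilon(F)>0$, inequality (11) holds for some $P=I+K$ with $K\succeq0$ and $\operatorname{rank}K\le r_*$.

2\. We prove (ii). Lemma 3.3 gives $\mu\ge33\eta$. With $\sigma:=5\eta/\beta$, it follows that $\sigma\eta\le\mu^2/(216\beta)$. For $X=\sigma P$, inequality (11) yields
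$$
F^\top X+XF+\eta X^2+\eta I\preceq-\frac\sigma4Q+\eta I\preceq-\frac\eta4I.
$$
This is (9).

3\. We prove necessity in (i). Suppose that $\varepsilon(B)>0$, and put $\gamma_0:=\varepsilon(B)^2/(864\beta)$. Take $h=0$ and the first $N$ eigenfunctions, with $N$ so large that
$$
\eta\le\varepsilon(B)/2,\qquad\alpha\lambda_{N+1}\ge3\beta+4\beta^2/\gamma_0.
$$
Lemma 3.3 gives $\mu^2/(216\beta)\ge\gamma_0$. Let $P=I+K$ be the matrix from Step 1.

For $z\in\mathcal D$, write $z=u+w$ with $u=\Pi z$, and let $y$ be the coordinate vector of $u$. Set
$$
V(z):=\|z\|^2+y^\top Ky=y^\top Py+\|w\|^2.
$$
A rank factorization of $K$ puts $V$ in the form (2), with $r\le r_*$ and $\psi_i\in S^n\subset\mathcal D$.

Let $v\in S^n$ have coordinates $Py$. The operator $A\Delta$ does not couple $S^n$ with its orthogonal complement, so
$$
\dot V(z)=2y^\top PFy+2(Bw,v)+2(Bu,w)+2(Bw,w)+2(A\Delta w,w).
$$
Since $P\succeq I$, we have $\|u\|\le\|v\|=\|Py\|$. Using (11) and $\|\nabla w\|^2\ge\lambda_{N+1}\|w\|^2$, we find
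$$
\begin{aligned}
\dot V(z)&\le-\tfrac14y^\top Qy-\gamma_0\|v\|^2+4\beta\|v\|\,\|w\|+2\beta\|w\|^2-2\alpha\|\nabla w\|^2\\
&\le-\tfrac14y^\top Qy+\big(4\beta^2/\gamma_0+2\beta\big)\|w\|^2-2\alpha\|\nabla w\|^2\\
&\le-\tfrac14y^\top Qy-\alpha\|\nabla w\|^2-\beta\|w\|^2.
\end{aligned}
$$
As $(u,w)=(\nabla u,\nabla w)=0$, this implies (18).

4\. Conversely, a function (2) satisfies $\|z\|^2\le V(z)\le C\|z\|^2$ with $C=1+\sum_i\|\psi_i\|^2$. Hence (18) gives $\dot V\le-\beta V/(4C)$. Gronwall's inequality yields exponential decay for $z^0\in\mathcal D$, and density extends it to all $z^0\in L^2(\Omega)^n$. ∎

**Remark 4.3 (Complexity of the certificates in Theorem 4.2).** Writing $K=\Psi\Psi^\top$, we can store the solution in (ii) in at most $nNr_*$ numbers. This is linear in $N$, as is the number of variables in [1]. The threshold on the margin increases only from $2\eta$ to $34\eta$. The rank constraint is not convex, but it need not be imposed: the proof computes $\Psi$ from one Riccati equation and two spectral truncations. The functions $\psi_i$ do depend on $B$ and may become large near the stability boundary. What remains bounded is their number.

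## V. Examples

### A. The order of the rank is optimal

Let $n=2p$ and $b>0$, and consider the constant coefficients
$$
A=I_p\otimes A_\circ,\quad B=b\,I_p\otimes B_\circ,\qquad
A_\circ=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B_\circ=\begin{bmatrix}-1&0\\21&-1\end{bmatrix}.\tag{19}
$$
Assumption 2.1 holds with $\alpha=1/2$, $\beta=22b$, and $\nu\le4$.

**Theorem 5.1.** On every $\Omega$, the system with coefficients (19) is exponentially stable, and $\varepsilon(B)\ge\beta/484$. Suppose that $\Omega$ contains $J$ disjoint open cubes of side $\pi\sqrt{m/b}$. Let
$$
V(z)=\int_\Omega z^\top P(x)z\,dx+\sum_{i=1}^rc_i(z,\psi_i)^2,
$$
where $P\in W^{1,\infty}(\Omega)^{n\times n}$ is symmetric, $c_i\in\mathbb R$, and $\psi_i\in L^2(\Omega)^n$. If $\dot V(z)\le-\rho\|z\|^2$ on $\mathcal D$ for some $\rho>0$, then $r\ge nJ/6$.

*Proof.* 1. Put $G_\lambda:=B_\circ-\lambda A_\circ$. On the $j$th Laplace mode, $\mathcal A_B$ acts as $bI_p\otimes G_{\lambda_j/b}$. For $\lambda\ge0$, $\operatorname{Re}s\ge0$, and $\xi:=s+1+\lambda$,
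$$
(sI-G_\lambda)^{-1}=\frac1{\xi^2+21\lambda}\begin{bmatrix}\xi&-\lambda\\21&\xi\end{bmatrix}.
$$
Both numbers $\xi\pm\mathrm i\sqrt{21\lambda}$ have modulus at least $1+\lambda$, and one of them has modulus at least $|\xi|$. The norm of the resolvent is therefore at most
$$
\frac{|\xi|+\max\{\lambda,21\}}{(1+\lambda)|\xi|}\le22.
$$
Hence $\varepsilon(B)\ge b/22=\beta/484$.

2\. Define a continuous quadratic form on $H^1_0(\Omega)^n$ by
$$
D(z):=-2\sum_{\ell=1}^m\big(A\partial_\ell z,\partial_\ell(Pz)\big)+2(Bz,Pz).
$$
Let $\mathcal N$ be the set of $z\in H^1_0(\Omega)^n$ with $(z,\psi_i)=0$ for all $i$. On $\mathcal D\cap\mathcal N$ we have $\dot V=D$. The subspace $\mathcal D$ is dense in $H^1_0(\Omega)^n$, and $\mathcal N$ is closed and of finite codimension. Therefore $\mathcal D\cap\mathcal N$ is dense in $\mathcal N$, and
$$
D(z)\le-\rho\|z\|^2\qquad\forall z\in\mathcal N.\tag{20}
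$$

3\. The vectors $v_1=(1,3)^\top$ and $v_2=(-1,3)^\top$ satisfy
$$
G_1v_1=5v_2,\qquad G_9v_2=-17v_1.
$$
Thus $G_9G_1$ has a negative eigenvalue, which is the obstruction in [17]. We localize it to each cube.

Let $\chi_j$ be the first Dirichlet eigenfunction of the $j$th cube, extended by zero. Inside that cube, $-\Delta\chi_j=b\chi_j$. For $a_1,\dots,a_J\in\mathbb R^p$, put $\chi:=\sum_j\chi_ja_j$, and define real functions $z_1,z_2,z_3\in H^1_0(\Omega)^n$ by
$$
z_1:=\chi\otimes v_1,\qquad z_2+\mathrm iz_3:=e^{\mathrm i\sqrt{8b}\,x_1}\chi\otimes v_2.
$$
Inside each cube,
$$
\begin{aligned}
(A\Delta+B)z_1&=5b\,\chi\otimes v_2,\\
(A\Delta+B)(z_2+\mathrm iz_3)&=e^{\mathrm i\sqrt{8b}\,x_1}\big(-17b\,\chi\otimes v_1+2\mathrm i\sqrt{8b}\,\partial_1\chi\otimes A_\circ v_2\big).
\end{aligned}
$$
The functions $Pz_i$ vanish on the boundaries of the cubes, so we may integrate by parts in each cube. The term containing $\partial_1\chi$ drops out on taking real parts. With $\Theta:=(\chi\otimes v_1,P(\chi\otimes v_2))$, we obtain
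$$
D(z_1)=10b\,\Theta,\qquad D(z_2)+D(z_3)=-34b\,\Theta.
$$
Consequently,
$$
17D(z_1)+5D(z_2)+5D(z_3)=0.\tag{21}
$$

The requirement $z_1,z_2,z_3\in\mathcal N$ imposes $3r$ homogeneous linear conditions on $pJ$ unknowns. If $3r<pJ$, it has a solution with $\chi\ne0$, and then (20) contradicts (21). Hence $r\ge pJ/3=nJ/6$. ∎

As $b\to\infty$, the lattice cubes contained in $\Omega$ exhaust its measure. We may therefore take
$$
J=(1+o(1))\,|\Omega|\Big(\frac{b}{\pi^2m}\Big)^{m/2}.
$$
For large $b$, the lower bound $nJ/6$ and the upper bound $r_*$ differ by a factor bounded in terms of $m$ alone.

Both stability theorems of [1] produce a function $V$ as in Theorem 5.1 with $r=0$. Once $J\ge1$, their LMIs are therefore infeasible for (19) on every partition. In contrast, (8) is feasible as soon as $\eta<\beta/968$.

### B. The order of the conservatism is optimal

Fix $\Omega$, $A$, and $\beta$. A *test with $M$ measurements* is a deterministic procedure that evaluates at most $M$ real linear functionals of $B$ and then accepts or rejects. Each functional may depend on the earlier values, and the computation is unrestricted. The test is *sound* if, among coefficients with $\|B\|_{L^\infty}\le\beta$, it accepts only exponentially stable systems. Remark 3.5 describes a sound test that accepts all margins above $O(M^{-2/m})$.

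**Theorem 5.2.** Let $A=I_n$ and $\beta\ge2\lambda_1$. There exists $c=c(\Omega)>0$ such that, for every $M\ge1$, each sound test with $M$ measurements rejects some $B$ with $\|B\|_{L^\infty}\le\beta$ and $\varepsilon(B)\ge cM^{-2/m}$.

*Proof.* 1. Let $\phi$ be a real normalized first Dirichlet eigenfunction. It is smooth in $\Omega$, so there is a closed cube in $\Omega$ on which it does not vanish. Divide this cube into $k^m$ equal subcubes, where $k:=\lceil(2M+2)^{1/m}\rceil\le5M^{1/m}$. Fix a nonzero function in $C_0^\infty((0,1)^m)$ with values in $[0,1]$, and let $g_j$ be its rescaled copy in the $j$th subcube.

Consider $g=\sum_jt_jg_j$, where $|t_j|\le1$ for all $j$ and $|t_j|=1$ for at least half of the indices. There are constants $c_1\in(0,1]$ and $c_2\ge\lambda_1$, independent of $k$ and $(t_j)$, such that
$$
\int_\Omega g^2\phi^2dx\ge c_1,\qquad\int_\Omega\|\nabla g(x)\|^2\phi^2dx\le c_2k^2.\tag{22}
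$$
Set
$$
\tau:=\frac{c_1\lambda_1}{2c_2k^2}\le1,\qquad\mu:=\frac{c_1\lambda_1\tau}8,\qquad B':=(\lambda_1-\mu)I_n.
$$
The operator $\mathcal A_{B'}$ is self-adjoint with largest eigenvalue $-\mu$. Hence $\varepsilon(B')=\mu\ge cM^{-2/m}$ for a constant $c=c(\Omega)>0$.

2\. Run the test on $B'$. Consider the set of $(t_j)\in[-1,1]^{k^m}$ for which $\int_\Omega g\phi^2dx=0$ and all the functionals used vanish on $gI_n$. This is a nonempty polytope cut out by at most $M+1$ equations. At any vertex, at most $M+1\le k^m/2$ coordinates lie in $(-1,1)$. The corresponding $g$ therefore satisfies (22).

The coefficient $B'':=B'+\lambda_1gI_n$ is bounded by $2\lambda_1\le\beta$. It gives the same measurements as $B'$, and so receives the same decision.

3\. Put $u:=(1+\tau g)\phi\in H^1_0(\Omega)$, so that $0<\|u\|^2\le4$. Testing the eigenvalue equation of $\phi$ with $(1+\tau g)^2\phi$ gives
$$
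\|\nabla u\|^2-\lambda_1\|u\|^2=\tau^2\int_\Omega\|\nabla g(x)\|^2\phi^2dx.
$$
Also,
$$
\int_\Omega gu^2dx=2\tau\int_\Omega g^2\phi^2dx+\tau^2\int_\Omega g^3\phi^2dx\ge c_1\tau.
$$
Therefore
$$
\|\nabla u\|^2-\int_\Omega(\lambda_1-\mu+\lambda_1g)u^2dx\le c_2k^2\tau^2+4\mu-c_1\lambda_1\tau=0.
$$
The self-adjoint operator $\mathcal A_{B''}$ thus has a nonnegative eigenvalue. A sound test must reject $B''$, and hence it rejects $B'$. ∎

## VI. Conclusion

For the whole class of systems considered in [1], exponential stability is equivalent to eventual feasibility of an explicit LMI hierarchy. It is also equivalent to the existence of a Lyapunov function (2) of rank at most $r_*$. Section V shows that the orders of the rank and of the conservatism cannot be improved over this class.

Compared with [1], the test needs more information about the domain, namely a trial space satisfying Assumption 3.1, and it solves one large LMI instead of many small ones. The numerical constants have not been optimized, and we report no numerical experiments. It remains open whether the factor $\nu$ in (17) is necessary.

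## Appendix: Proof of Lemma 3.2

The case $h=0$ is trivial, so let $h>0$. All functions on $\Omega$ are extended by zero, and $\|\cdot\|_1$ denotes the norm of $L^1(\mathbb R^m)$.

1\. Let $T$ be the integral operator with kernel $\mathcal K(x,y):=h^{-m}\sum_kq_k(x)q_k(y)$, so that $B_h=TB$. The spline $q$ is supported in $[-\frac32,\frac32]$. For every $t\in\mathbb R$,
$$
\int_{\mathbb R}\xi^jq(\xi)\,d\xi=\sum_{k\in\mathbb Z}(k-t)^jq(t-k)=1,\ 0,\ \tfrac14\qquad\text{for }j=0,1,2,
$$
respectively. The kernel $\mathcal K$ is symmetric, satisfies $0\le\mathcal K\le h^{-m}$, and vanishes when $\max_i|x_i-y_i|\ge3h$. By the identities above, $\mathcal K(x,\cdot)$ is a probability density with mean $x$ and covariance $\frac12h^2I_m$. In particular, $T$ is a contraction on $L^1$.

2\. Let $f$ take values in a finite-dimensional normed space, and suppose that $f,\Delta f\in L^1(\mathbb R^m)$. We show that
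$$
\|f-Tf\|_1\le\kappa h^2\|\Delta f\|_1.\tag{23}
$$
Let $e^{t\Delta}$ be the heat semigroup on $\mathbb R^m$, and put $g:=e^{h^2\Delta}f$. Then
$$
\|f-g\|_1\le h^2\|\Delta f\|_1,\qquad\|\Delta g\|_1\le\|\Delta f\|_1.
$$
A first derivative of the heat kernel has $L^1$-norm $(\pi t)^{-1/2}$. Splitting $t$ into three equal parts, we see that $\partial_{ij\ell}e^{t\Delta}$ has norm at most $t^{-3/2}$ on $L^1$. Therefore
$$
\|\partial_{ij\ell}g\|_1=\Big\|\int_{h^2}^\infty\partial_{ij\ell}e^{t\Delta}\Delta f\,dt\Big\|_1\le\frac2h\|\Delta f\|_1.
$$
Expand $g(y)$ about $x$ by Taylor's formula with third-order integral remainder, and integrate against $\mathcal K(x,y)$. Step 1 and the translation invariance of $\|\cdot\|_1$ give
$$
\Big\|Tg-g-\frac{h^2}4\Delta g\Big\|_1\le h^{-m}(6h)^m\frac{(3h)^3}{6}\sum_{i,j,\ell}\|\partial_{ij\ell}g\|_1\le9m^36^mh^2\|\Delta f\|_1.
$$
Together with $\|(I-T)(f-g)\|_1\le2h^2\|\Delta f\|_1$, this proves (23).

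3\. Let $u,w\in H^1_0(\Omega)$ have Laplacians in $L^2(\Omega)$. Then $uw\in W^{1,1}(\mathbb R^m)$. For every $\varphi\in C_0^\infty(\mathbb R^m)$, the product $\varphi u$ belongs to $H^1_0(\Omega)$, whatever the boundary. Testing $\Delta w$ with it gives
$$
-\int u\,\nabla w\cdot\nabla\varphi\,dx=\int_\Omega\varphi\,(u\Delta w+\nabla u\cdot\nabla w)\,dx.
$$
Adding the same identity with $u$ and $w$ exchanged, we obtain
$$
\Delta(uw)=\mathbf 1_\Omega\,(u\Delta w+2\nabla u\cdot\nabla w+w\Delta u)\tag{24}
$$
in the sense of distributions on all of $\mathbb R^m$.

4\. Let $f:=zv^*$, and equip matrices with the trace norm. Applying (24) entrywise gives
$$
\|\Delta f\|_1\le\|\Delta z\|\,\|v\|+2\|\nabla z\|\,\|\nabla v\|+\|z\|\,\|\Delta v\|\le2\big(\|\Delta z\|\,\|v\|+\|z\|\,\|\Delta v\|\big),
$$
where we used $\|\nabla z\|^2\le\|z\|\,\|\Delta z\|$ and the same inequality for $v$. Since $\mathcal K$ is symmetric and $f$ vanishes outside $\Omega$,
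$$
|((B-B_h)z,v)|=\Big|\int_{\mathbb R^m}\operatorname{tr}\big(B(f-Tf)\big)dx\Big|\le\beta\|f-Tf\|_1.
$$
The lemma now follows from (23). ∎
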